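# The Worst-Case Canonical Duality Gap of Quadratic Programs over Polytopes with the Best Redundant Ellipsoid

Claude

*Autonomous unpublished manuscript*

**Abstract**

A nonconvex quadratic program over a polytope satisfies the dual Slater condition once a redundant ellipsoidal constraint is added. We determine how accurate the resulting canonical dual can be when the ellipsoid is chosen optimally for the instance. In units of the range of the objective, the worst duality gap in $n$ variables is $\sqrt{n/8}+o(1)$, with an additive error term. The upper bound holds for all polytopes and depends only on the rank of the Hessian. The lower bound already holds on a simplex. For full-dimensional rational instances we also compute, in polynomial time, an ellipsoid whose gap is at most $12n$ in the same units.

**Keywords:** quadratic programming, canonical duality, redundant constraints, duality gap, Hadamard matrices

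## §1 Introduction

We consider the linearly constrained quadratic program

$$\begin{aligned}\nu=\quad\min\quad&P(x)=\tfrac12x^TQx+f^Tx\\ s.t.\quad&x\in K=\{x\in\mathbb R^n: Ax\le b\},\end{aligned}\tag{1-1}$$

where $Q$ is symmetric and $K$ is nonempty and bounded. We assume that the range $\Delta=\max_KP-\min_KP$ is positive. As in [3], errors are measured in units of $\Delta$.

Wang [1] applied canonical duality to programs with linear constraints and one quadratic constraint. Example 6.2 and the conclusions of [1] suggest treating (1-1) by adding a redundant quadratic constraint, such as a ball containing $K$; see also [2]. In that example a duality gap remains. One may hope that a better choice of the constraint would remove most of it.

We allow any ellipsoid containing $K$. Its center and shape may depend on $P$ and $K$, and the cost of finding it is ignored. Let $\nu^e$ be the supremum of the resulting canonical dual values. Let $\Gamma_n$ be the supremum of $(\nu-\nu^e)/\Delta$ over all instances in $n$ variables.

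**Theorem 1.1.**

*(i) There is an absolute constant $C$ such that every instance of (1-1) with $\operatorname{rank}Q=r$ satisfies*

$$\nu-\nu^e\le\Delta\sqrt{(r+C)/8}.$$

*(ii) If a Hadamard matrix of order $k\ge4$ exists and $n=2k-3$, then some instance on the $n$-dimensional simplex satisfies*

$$\frac{\nu-\nu^e}{\Delta}\ge\frac{(k-2)\sqrt k}{2(k-1)}\ge\sqrt{n/8}-O(n^{-1/2}).$$

*(iii) As $n\to\infty$ through all integers,*

$$\sqrt{n/8}-O(n^{-1/10})\le\Gamma_n\le\sqrt{n/8}+O(n^{-1/2}).$$

By Lemma 2.1 below, $\nu^e$ is also the best bound obtained by writing $P$ as a difference of two convex quadratics and optimizing the two parts separately. Anstreicher and Burer [4] studied optimal bounds of this kind on the simplex and compared them with copositive bounds. Kalton, Konyagin and Veselý [5] related such decompositions to factorization through a Hilbert space. Together with John's theorem, their argument gives the order $\sqrt n$ for quadratic forms on symmetric bodies. We therefore do not claim the order of growth as new.

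Another related subject is the energy of a graph, that is, the trace norm of its adjacency matrix. Koolen and Moulton bounded it for general graphs [6] and for bipartite graphs [7]. Their Cauchy–Schwarz argument, adapted in Corollary 3.2, gives $\Gamma_n\le\sqrt n/2$. The constant $1/\sqrt8$ appears in their bipartite bound, and our simplex example uses incidence graphs of designs, as [7] does.

The main contribution is part (i), which has no symmetry or bipartiteness assumption. We show that convexity of $K$ forces every nearly worst instance to have an almost bipartite structure, and then remove all but a vanishing additive error. The proof combines the Motzkin–Straus viewpoint [8] with the regularity and stability methods of extremal graph theory [9, 10].

In §2 we form the dual problem, and in §3 we express its best value through eigenvalues. A polynomial-time choice of ellipsoid is given in §4. Part (i) is proved in §5. The examples in §6 prove parts (ii) and (iii), and §7 concludes.

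## §2 The Canonical Dual Problem

A *redundant ellipsoid* is a constraint

$$g(x)=\tfrac12(x-c)^TB(x-c)-\mu\le0,\qquad B\succ0,$$

that holds on all of $K$. After the origin is moved to $c$, adding it to (1-1) gives a program of the form studied in [1]. The canonical dual value is

$$\begin{aligned}\nu^d(g)&=\sup_{\substack{\lambda\ge0,\ \sigma\ge0\\ \lambda B+Q\succ0}}\ \min_{x\in\mathbb R^n}\big[P(x)+\lambda g(x)+\sigma^T(Ax-b)\big]\\ &=\sup_{\substack{\lambda\ge0\\ \lambda B+Q\succ0}}\ \min_K\,(P+\lambda g).\end{aligned}\tag{2-2}$$

The second equality is strong duality for convex quadratic programs with linear constraints. Thus $\nu^e=\sup_g\nu^d(g)\le\nu$.

Let $\mathcal C$ be the convex set of polynomials $g$ of degree at most two such that both $g$ and $P+g$ are convex.

**Lemma 2.1.** $\displaystyle\nu^e=\sup_{g\in\mathcal C}\Big[\min_K(P+g)-\max_Kg\Big].$

**Proof** If $g$ is a redundant ellipsoid and $\lambda$ is feasible in (2-2), then $\lambda g\in\mathcal C$ and $\max_K\lambda g\le0$. This gives "$\le$".

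Conversely, let $g\in\mathcal C$ and $\varepsilon>0$. Then $g+\varepsilon\|x\|^2-\max_K(g+\varepsilon\|x\|^2)$ is a redundant ellipsoid for which $\lambda=1$ is feasible. Let $\varepsilon\to0$. □

## §3 Primal-Dual Relationship

For a symmetric operator $T$, let $t_+(T)$ and $t_-(T)$ be the sums of the absolute values of its positive and its negative eigenvalues. The trace norm is $\|T\|_*=t_+(T)+t_-(T)$. For a random vertex $X$ of $K$ with covariance matrix $\Sigma$, put

$$T=\tfrac12\Sigma^{1/2}Q\Sigma^{1/2},\qquad\gamma(X)=t_-(T)-P(\mathbb EX).$$

**Lemma 3.1.** $\nu^e=-\max_X\gamma(X)$, *where the maximum is over all distributions on the vertices of $K$.*

**Proof** A convex function attains its maximum over $K$ at a vertex. So Lemma 2.1 gives

$$\nu^e=\sup_{g\in\mathcal C}\ \min_{y\in K,\,X}\big[P(y)+g(y)-\mathbb Eg(X)\big].$$

The bracket is affine in $g$. It is convex and continuous in $y$ and the law of $X$, which range over a compact convex set. By the minimax theorem we may exchange the supremum and the minimum.

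The linear part of $g$ is unrestricted, so the inner supremum is infinite unless $y=\mathbb EX$. In that case the bracket equals $P(\mathbb EX)-\frac12\operatorname{tr}(B\Sigma)$, where $B=\nabla^2g$. It remains to show that

$$\inf\{\tfrac12\operatorname{tr}(B\Sigma):B\succeq0,\ B+Q\succeq0\}=t_-(T).$$

The matrix $W=\frac12\Sigma^{1/2}B\Sigma^{1/2}$ satisfies $W\succeq0$ and $W\succeq-T$. Hence $\operatorname{tr}W\ge t_-(T)$. If $\Sigma\succ0$, equality is attained by taking $W$ to be the negative part of $T$. For singular $\Sigma$, take the $B$ that is optimal for $\Sigma+\varepsilon I$, use $\operatorname{tr}(B\Sigma)\le\operatorname{tr}(B(\Sigma+\varepsilon I))$, and let $\varepsilon\to0$. □

For the rest of this section and in §5, we shift and scale $P$ so that $P(K)=[0,1]$. The relative gap is then $\max_X\gamma(X)$. By continuity it suffices to consider $X$ uniform on a finite list $\Omega$ of vertices, with repetitions allowed. Repeating the whole list makes it as long as we wish. We write $\pi(S)=|S|/|\Omega|$.

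A symmetric kernel $F$ on $\Omega\times\Omega$ acts by $(F\varphi)(x)=\mathbb E_yF(x,y)\varphi(y)$. Let $\|F\|_2$ and $\|F\|_4$ be the $\ell_2$ and $\ell_4$ norms of its eigenvalues. Then $\|F\|_2^2=\mathbb E\,F(x,y)^2$, and the operator norm is at most $\|F\|_4\le\|F\|_2$.

Let $F^\circ$ be the compression of $F$ to the functions of mean zero. Deleting off-diagonal blocks does not increase the trace norm, so

$$\|F^\circ\|_*+|\mathbb EF|\le\|F\|_*.\tag{3-3}$$

For $x,y\in K$ define

$$d(x)=2P(x)-1,\qquad h(x,y)=d\Big(\frac{x+y}2\Big),\qquad G(x,y)=h(x,y)-\frac{d(x)+d(y)}2.$$

Then $|d|,|h|\le1$ and $|G|\le2$. Since $G(x,y)=-\frac14(x-y)^TQ(x-y)$, every convex combination satisfies

$$P\Big(\sum_ip_ix_i\Big)=\sum_ip_iP(x_i)+\sum_{i\ne j}p_ip_jG(x_i,x_j).\tag{3-4}$$

Both $h^\circ$ and $G^\circ$ have the kernel $\frac12(x-\mathbb EX)^TQ(y-\mathbb EX)$. So they have the same nonzero eigenvalues as $T$, and their rank is at most $r$. We have $\operatorname{tr}T=\mathbb EP(X)-P(\mathbb EX)=-\mathbb EG$. With $\bar d=\mathbb Ed(X)$, this gives

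$$2\gamma=\|h^\circ\|_*-P(\mathbb EX)-\mathbb EP(X)=\|G^\circ\|_*-\mathbb EG-1-\bar d.\tag{3-5}$$

**Corollary 3.2.** *If $Q\ne0$ has $n_+$ positive and $n_-$ negative eigenvalues, then*

$$\frac{\nu-\nu^e}\Delta\le\sqrt{\frac{n_+n_-}{n_++n_-}}\le\frac{\sqrt r}2.$$

**Proof** We have $\gamma=t_-(T)-P(\mathbb EX)=t_+(T)-\mathbb EP(X)$, so $\gamma\le\min(t_+(T),t_-(T))$. This settles the case $n_+n_-=0$. Otherwise, the Cauchy–Schwarz inequality gives $t_+(T)^2/n_++t_-(T)^2/n_-\le\|h^\circ\|_2^2\le1$. □

This proof controls the eigenvalues only through the values of $P$ at midpoints of vertices. The sharp bound uses further points of $K$, through (3-4) and the next lemma.

**Lemma 3.3.** *For all $x,x',y\in K$,*

$$\big|h(x,y)+h(x',y)+\tfrac12G(x,x')\big|\le2,\tag{3-6}$$

$$(d(x)-d(y))^2\le32\,(1-h(x,y)^2).\tag{3-7}$$

**Proof** The expression inside the absolute value in (3-6) equals $2d(\frac14x+\frac14x'+\frac12y)$.

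For (3-7), put $e=(d(x)-d(y))/2$. On the segment from $y$ to $x$, parametrized by $t\in[-1,1]$, the function $d$ equals $h(x,y)+et-G(x,y)t^2$. Evaluating at $t=\pm e/4$ gives $|h(x,y)|+e^2/4-e^2/8\le1$. Hence $e^2\le8(1-|h|)\le8(1-h^2)$. □

## §4 A Computational Method

If the vertices of $K$ are listed, Lemma 2.1 is a semidefinite program. When only $A$ and $b$ are given, the following construction yields a weaker guarantee in polynomial time. Its first two steps are the barycentric spanner procedure of [12]. Assume that the data are rational, $K$ is full-dimensional and $Q\ne0$.

STEP 0 Find affinely independent vertices $v_0,\dots,v_n$ of $K$ by linear programming.

STEP 1 Define affine functions $\alpha_i$ by $x-v_0=\sum_{i=1}^n\alpha_i(x)(v_i-v_0)$. If some vertex $x$ has $|\alpha_i(x)|>2$, replace $v_i$ by $x$ and repeat STEP 1.

STEP 2 Put $\ell_i(x)=\frac12(x-v_0)^TQ(v_i-v_0)$. Compute $\omega=\max_i\max_K|\ell_i|>0$ and set $\tau=\omega/3$.

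STEP 3 Return $g=\sum_{i=1}^n\big(\tau\alpha_i^2+\ell_i^2/(2\tau)\big)-3n\omega$.

**Lemma 4.1.** *Under these assumptions, the method runs in polynomial time and returns a redundant ellipsoid with $\nu-\nu^d(g)\le12n\Delta$.*

**Proof** Each pass through STEP 1 solves $2n$ linear programs, and each replacement more than doubles the volume of the simplex. The vertices have polynomial encoding length, so there are polynomially many replacements.

The function $g$ is strictly convex, and on $K$ we have $-3n\omega\le g\le n(\frac43+\frac32-3)\omega<0$. Since $\sum_i\alpha_i\ell_i=\frac12(x-v_0)^TQ(x-v_0)$, the function $P+g$ equals

$$\sum_i\Big(\frac\tau2\alpha_i^2+\frac{(\tau\alpha_i+\ell_i)^2}{2\tau}\Big)$$

up to an affine term. So $\lambda=1$ is feasible in (2-2), and $\nu^d(g)\ge\nu-3n\omega$. Finally,

$$\ell_i(x)=2\Big[P\big(\tfrac{x+v_i}2\big)-P\big(\tfrac{x+v_0}2\big)-P\big(\tfrac{v_0+v_i}2\big)+P(v_0)\Big],$$

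which shows that $\omega\le4\Delta$. □

## §5 The Sharp Bound on the Duality Gap

Throughout this section we consider a sequence of normalized instances and lists with

$$r\to\infty,\qquad|\Omega|\to\infty,\qquad\gamma\ge\sqrt{r/8}.\tag{5-8}$$

Limits are taken along this sequence, and inequalities are asserted for all sufficiently late terms. The constants in $O(\cdot)$ are absolute. Our aim is to prove that $\gamma\le\sqrt{r/8}+O(r^{-1/2})$.

For disjoint $U,V\subseteq\Omega$, let $\mathbf 1_{U,V}$ be the indicator of $(U\times V)\cup(V\times U)$. Products with this indicator are pointwise.

### §5.1 An Almost Bipartite Structure

We use the many-color regularity lemma and the associated embedding lemma, in the following forms [9].

*Regularity.* Given $q$ and $\varepsilon'>0$, there is $L_0$ with the following property. If the pairs of a sufficiently large set $\Omega$ are colored with $q$ colors, then $\Omega$ splits into a class $\Omega_0$ with $\pi(\Omega_0)\le\varepsilon'$ and classes $\Omega_1,\dots,\Omega_L$ of equal size, where $1/\varepsilon'\le L\le L_0$. All but $\varepsilon'L^2$ pairs of these $L$ classes are *regular*: passing to subsets of relative size at least $\varepsilon'$ changes the density of each color by at most $\varepsilon'$.

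*Embedding.* Given $t$ and $\theta>0$, the following holds when $\varepsilon'$ is small enough. Take at most $t$ pairwise regular classes, a subset of relative size at least $\theta$ in each, and a color of density at least $\theta$ for each pair of these classes. Then one can select one point from each subset so that every pair has its prescribed color.

**Lemma 5.1.** *Under (5-8), there are partitions $\Omega=U_0\cup V_0$ such that $R_0=h\mathbf 1_{U_0,V_0}$ satisfies $\|R_0\|_2^2\to\frac12$ and $\|R_0\|_4\to0$.*

**Proof** Fix a small $\varepsilon>0$. Divide $[-1,1]$ into $q=\lceil2/\varepsilon\rceil$ equal intervals, and color each pair by the interval containing its value of $h$. Put $t=\lceil1/\varepsilon\rceil$ and $\theta=\varepsilon/q$. Apply the regularity lemma with $\varepsilon'\le\varepsilon/(qt^2)$, small enough for the embedding lemma.

Let $v_{ab}\le1$ be the variance of $h$ on $\Omega_a\times\Omega_b$. For a regular pair, consider the colors of density at least $\theta$. Let $h^+_{ab}$ and $h^-_{ab}$ be the largest and smallest midpoints of their intervals, and put

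$$w_{ab}=\tfrac12(h^+_{ab}-h^-_{ab})\in[0,1].$$

Put $w_{ab}=0$ for irregular pairs and for $a=b$. The discarded colors have total density at most $\varepsilon$, so $v_{ab}\le w_{ab}^2+O(\varepsilon)$ for regular pairs. Write $\langle\cdot\rangle$ for the average over $1\le a,b\le L$.

We first bound $\langle w^2\rangle$ from below. Let $m$ be the kernel obtained by averaging $h$ on each product of classes, including $\Omega_0$. It has rank at most $L+1$, and $\|m^\circ\|_*\le\sqrt{L+1}$. By (3-5) and (5-8),

$$\sqrt{r/2}\le\|h^\circ\|_*\le\sqrt{r+L+1}\,\|h-m\|_2+\sqrt{L+1}.$$

Since $L\le L_0$ and $r\to\infty$, it follows that

$$\langle v\rangle\ge\tfrac12-O(\varepsilon),\qquad\langle w^2\rangle\ge\tfrac12-O(\varepsilon).\tag{5-9}$$

Next we bound $\langle w\rangle$ from above. Each class contains a subset of relative size at least $1/q$ on which $d$ varies by at most $\varepsilon$. Take $j\le t$ pairwise regular classes. From their subsets select points $x_a^+$ realizing all the colors $h^+_{ab}$, and points $x_a^-$ realizing all the colors $h^-_{ab}$. Both centroids lie in $K$, so (3-4) gives

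$$1\ge P\Big(\frac1j\sum_ax_a^+\Big)-P\Big(\frac1j\sum_ax_a^-\Big)\ge\frac2{j^2}\sum_{a\ne b}w_{ab}-O(\varepsilon).\tag{5-10}$$

A random set of $t$ classes is pairwise regular with probability $1-O(\varepsilon)$. Averaging (5-10) therefore gives $\langle w\rangle\le\frac12+O(\varepsilon)$. Together with (5-9), this yields $\langle w(1-w)\rangle=O(\varepsilon)$.

Let $\mathcal G$ be the graph on $\{1,\dots,L\}$ whose edges are the pairs with $w_{ab}>\frac45$. Outside $\mathcal G$ we have $w\le5w(1-w)$, so those pairs contribute $O(\varepsilon)$ to $\langle v\rangle$. Thus the edges contribute at least $\frac12-O(\varepsilon)$, and their number $e$ is at least $(\frac14-O(\varepsilon))L^2$. The graph has no triangle, because (5-10) with $j=3$ would give $1\ge\frac{16}{15}-O(\varepsilon)$.

We now use the degree argument of [11]. Let $I$ be the neighborhood of a vertex of maximum degree, let $J$ be its complement, and let $e(J)$ count the edges inside $J$. Since $I$ contains no edge,

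$$e+e(J)=\sum_{a\in J}\deg a\le|I||J|\le L^2/4.$$

Hence $e(J)=O(\varepsilon)L^2$. Put $U_0=\bigcup_{a\in I}\Omega_a$ and $V_0=\Omega\setminus U_0$. Then $\|(h-m)\mathbf 1_{U_0,V_0}\|_2^2\ge\frac12-O(\varepsilon)$. On the other hand,

$$\|(h-m)\mathbf 1_{U_0,V_0}\|_2^2+\|m\mathbf 1_{U_0,V_0}\|_2^2=\|R_0\|_2^2\le2\pi(U_0)\pi(V_0)\le\tfrac12.$$

So $\|R_0\|_2^2=\frac12-O(\varepsilon)$ and $\|m\mathbf 1_{U_0,V_0}\|_2=O(\sqrt\varepsilon)$.

By regularity, the integral of $h-m$ over any product of two subsets of $\Omega$ is $O(\varepsilon)$. Consequently $\mathbb E\,R_0(x,y)\varphi(x)\psi(y)=O(\sqrt\varepsilon)$ whenever $|\varphi|,|\psi|\le1$. Fixing $x'$ and $y'$ in

$$\|R_0\|_4^4=\mathbb E\,R_0(x,y)R_0(y,x')R_0(x',y')R_0(y',x)$$

shows that $\|R_0\|_4^4=O(\sqrt\varepsilon)$. Finally, let $\varepsilon\to0$ sufficiently slowly along the sequence. □

### §5.2 Deviations from the Bipartite Structure

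The errors in Lemma 5.1 are too large for our purpose, because they would be multiplied by $\sqrt r$. We now show that deviations from the bipartite structure lose more squared norm than they gain, up to a fourth-order term.

Put $\eta=10^{-4}$. For $S\subseteq\Omega$, let $\mathbb E_S$ denote the average over $S$, and let $s_S(x)$ be the standard deviation of $h(x,\cdot)$ on $S$. Define a new partition $\Omega=U\cup V\cup Z$ as follows.

- A point $x$ goes to $U$ if $s_{V_0}(x)^2\ge1-\eta$, and to $V$ if $s_{U_0}(x)^2\ge1-\eta$.
- If both conditions hold, it stays on its original side.
- If neither holds, it goes to $Z$.

Lemma 5.1 implies that $\pi(U_0)\to\frac12$. It also implies that

$$1-s_{V_0}(x)^2=\mathbb E_{V_0}\big(1-h(x,\cdot)^2\big)+\big(\mathbb E_{V_0}h(x,\cdot)\big)^2$$

has average $o(1)$ over $x\in U_0$. The first term is controlled by $\|R_0\|_2^2\to\frac12$, and the second by the operator norm of $R_0$. The same holds with the sides exchanged.

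Thus only an $o(1)$ fraction of the points move, and all the standard deviations change by $o(1)$, uniformly in $x$. Hence

$$s_V^2\ge1-2\eta\ \text{ on }U,\qquad s_U^2\ge1-2\eta\ \text{ on }V,\qquad s_U,s_V\le1-\eta/4\ \text{ on }Z.\tag{5-11}$$

Define

$$R=h\mathbf 1_{U,V},\qquad\chi=\mathbf 1_U-\mathbf 1_V,\qquad z=\pi(Z),\qquad D=\mathbb E\big[(1-h^2)\mathbf 1_{U,V}\big].$$

Then $\pi(U),\pi(V)\to\frac12$ and $\|R\|_4\to0$. The total loss is

$$\Phi:=\tfrac12-\|R\|_2^2=\big(z-\tfrac12z^2\big)+\tfrac12(\mathbb E\chi)^2+D\to0.\tag{5-12}$$

Averaging (3-7) over $U\times V$ shows that the variances of $d$ on $U$ and on $V$ are $O(D)$. So is the squared difference of its two means. Therefore

$$\mathbb E(d-\bar d)^2=O(D+z)=O(\Phi).\tag{5-13}$$

Define a symmetric kernel $F$ by

$$F(x,y)=\begin{cases}h(x,y),&(x,y)\in U\times V\ \text{or}\ Z\times Z,\\ G(x,y),&(x,y)\in U\times U\ \text{or}\ V\times V,\\ h(x,y)-\mathbb E_Sh(x,\cdot),&x\in Z,\ y\in S,\ S\in\{U,V\}.\end{cases}$$

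**Lemma 5.2.** *Under (5-8), $\|F\|_2^2\le\frac12-\frac\eta{20}\Phi+100\|R\|_4^4$.*

**Proof** The pairs between $U$ and $V$ contribute $\frac12-\Phi$.

*Pairs inside $U$ or inside $V$.* For $x,x'\in U$, consider the functions $u=h(x,\cdot)$ and $u'=h(x',\cdot)$ on $V$. Put $\delta(x)=\mathbb E_V(1-u^2)$. By (5-11), $\delta(x)\le2\eta$ and $|\mathbb E_Vu|\le\sqrt{2\eta}$, and likewise for $x'$. Call the pair *bad* if $|\mathbb E_Vuu'|>\frac12$.

Suppose the pair is not bad. Then

$$\mathbb E_V(1+u)(1+u')\ge\tfrac12-2\sqrt{2\eta}\ge\tfrac14.$$

By (3-6), $\frac12G(x,x')\le(1-u)+(1-u')$ at every point of $V$. Multiply by $(1+u)(1+u')$ and average. The right side becomes at most $2\delta(x)+2\delta(x')$, so $G(x,x')\le16(\delta(x)+\delta(x'))$. The weight $(1-u)(1-u')$ gives the same bound for $-G(x,x')$. Thus

$$G(x,x')^2\le1024\,\eta\,(\delta(x)+\delta(x')).$$

We have $D=2\pi(U)\pi(V)\,\mathbb E_U\delta$. So these pairs contribute at most $1024\eta D\,\pi(U)/\pi(V)\le D/4$. The same argument applies inside $V$.

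At a bad pair on either side, the kernel of the operator square $R^2$ has absolute value at least $\frac15$. The bad pairs therefore have total measure at most $25\|R^2\|_2^2=25\|R\|_4^4$. Since $|G|\le2$, all pairs inside $U$ and $V$ together contribute at most

$$D/2+100\|R\|_4^4.\tag{5-14}$$

*Pairs meeting $Z$.* We claim that, uniformly in $x\in Z$,

$$s_U(x)\le2(1-s_V(x))+o(1).\tag{5-15}$$

Fix a small $\kappa>0$. Let $u^-\le u^+$ be the $\kappa$-quantile and the $(1-\kappa)$-quantile of $u=h(x,\cdot)$ on $V$. The sets $V^+=\{u\ge u^+\}$ and $V^-=\{u\le u^-\}$ have relative size at least $\kappa$. At most a $2\kappa$ fraction of the values lie outside $[u^-,u^+]$, so

$$s_V(x)\le\tfrac12(u^+-u^-)+3\sqrt\kappa.$$

Both $D$ and the operator norm of $R$ tend to zero. Hence, for all but an $o(1)$ fraction of $x'\in U$, the function $u'=h(x',\cdot)$ satisfies

$$\mathbb E_{V^\pm}u'=o(1),\qquad\mathbb E_{V^\pm}(1-u'^2)=o(1).$$

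These estimates are uniform in $x$.

On $V^+$, (3-6) gives $\frac12G(x,x')-1+u^+\le1-u'$. Multiply by $1+u'$ and average over $V^+$. Argue in the same way on $V^-$ with the weight $1-u'$. For the points $x'$ above we obtain

$$-2(1+u^-)-o(1)\le G(x,x')\le2(1-u^+)+o(1).$$

So the standard deviation of $G(x,\cdot)$ on $U$ is at most $2-(u^+-u^-)+o(1)$. By (5-13), it differs from $s_U(x)$ by $o(1)$. Since $\kappa$ is arbitrary, (5-15) follows.

The inequality also holds with $U$ and $V$ exchanged. Put $s=\max(s_U(x),s_V(x))$, so that $s\le1-\eta/4$. Then

$$s_U(x)^2+s_V(x)^2\le s^2+\min\{s,2(1-s)\}^2+o(1)\le1-\eta/12+o(1).$$

Indeed, the middle expression without its error term is at most $\frac89$ when $s\le\frac23$. Otherwise it equals $1-(1-s)(5s-3)\le1-(1-s)/3$.

Since $\pi(U),\pi(V)\to\frac12$ and $z\to0$, the pairs meeting $Z$ contribute at most

$$z\big(1-\eta/12+o(1)\big)+z^2\le(1-\eta/20)\big(z-\tfrac12z^2\big).$$

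Add this and (5-14) to $\frac12-\Phi$, and apply (5-12). □

**Lemma 5.3.** *Under (5-8), $\operatorname{rank}F\le r+22$ and $2\gamma\le\|F\|_*+O(\sqrt\Phi)$.*

**Proof** Write $G=F+S+N$, where

$$S(x,y)=-\tfrac12\bar d\,\big(1-\chi(x)\chi(y)\big).$$

On each of the nine blocks of the partition, $N$ has the form $\varphi(x)+\psi(y)$. So $\operatorname{rank}N\le18$. Since $\operatorname{rank}G\le r+2$ and $\operatorname{rank}S\le2$, the rank bound follows.

The kernel $N$ vanishes on $U\times U$ and $V\times V$. It equals $\bar d-\frac12(d(x)+d(y))$ between $U$ and $V$, and it is bounded on the pairs meeting $Z$. By (5-13),

$$\|N\|_*\le\sqrt{18}\,\|N\|_2=O(\sqrt\Phi).$$

The operator $S^\circ$ has rank at most one and trace norm $\frac12|\bar d|\operatorname{Var}\chi$. Therefore

$$\|S^\circ\|_*-\mathbb ES\le\tfrac12(|\bar d|+\bar d)\big(1-(\mathbb E\chi)^2\big)\le1+\bar d.$$

Insert $G=F+S+N$ into (3-5), and apply (3-3) to $F$ and $N$. □

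### §5.3 Proof of Theorem 1.1(i)

The case $r=0$ is trivial. For $r\ge1$, it suffices to show that $\sqrt r\,(\gamma-\sqrt{r/8})$ is bounded above over all normalized instances and lists. Suppose it tends to infinity along a sequence. By Corollary 3.2, $r\to\infty$, so we may assume (5-8).

Put $r'=r+22$ and $\rho=(2r')^{-1/2}$. Let $\xi_1,\dots,\xi_{r'}$ be the nonzero eigenvalues of $F$, padded with zeros, and let

$$\Theta=\sum_i(|\xi_i|-\rho)^2=\|F\|_2^2-2\rho\|F\|_*+\tfrac12.$$

By (5-8) and Lemma 5.3, $2\rho\|F\|_*\ge1-O(1/r)-O(\sqrt{\Phi/r})$. The last error term is at most $\eta\Phi/40+O(1/r)$. Lemma 5.2 now gives

$$\Theta+\frac\eta{40}\Phi\le100\|R\|_4^4+O(1/r).\tag{5-16}$$

In particular, $\Theta\to0$.

We have $R(x,y)=\frac12\big(\chi(x)^2\chi(y)^2-\chi(x)\chi(y)\big)F(x,y)$. Multiplication by $\chi$ or $\chi^2$ is a contraction, so

$$\|R\|_4^4\le\|F\|_4^4\le8(r'\rho^4+\Theta^2)=8\Theta^2+O(1/r).$$

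Substitute this into (5-16). Since $\Theta\to0$, the term $800\Theta^2$ is absorbed by the left side. Hence $\Theta$, $\Phi$ and $\|R\|_4^4$ are all $O(1/r)$. Lemmas 5.2 and 5.3 then yield

$$2\gamma\le\sqrt{r+22}\,\sqrt{\tfrac12+O(1/r)}+O(r^{-1/2})=\sqrt{r/2}+O(r^{-1/2}).$$

This contradicts the choice of the sequence. □

## §6 Examples

**Example 6.1** (Proof of Theorem 1.1(ii) and (iii)). Take a Hadamard matrix of order $k\ge4$ whose first row and column consist of ones. Delete that row and column, and call the remaining matrix $H$. Then $M=\frac12(\mathbf 1\mathbf 1^T-H)$ is a 0-1 matrix with all row and column sums equal to $k/2$. Its $k-2$ singular values on $\mathbf 1^\perp$ all equal $\sqrt k/2$. Consider

$$\begin{aligned}\min\quad&P(u,v)=4u^TMv\\ s.t.\quad&u,v\in\mathbb R^{k-1}_+,\quad\mathbf 1^Tu+\mathbf 1^Tv=1.\end{aligned}$$

Eliminating one coordinate leaves $n=2k-3$ variables and $n+1$ linear inequalities. We have $0\le P\le4(\mathbf 1^Tu)(\mathbf 1^Tv)\le1$, and both extremes are attained. Thus $\nu=0$ and $\Delta=1$.

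Let $X$ be uniform on the $2(k-1)$ vertices. The kernel $G$ equals $2M$ between the two groups of vertices and vanishes within each group. So the eigenvalues of $T$ are

$$\pm\frac{\sqrt k}{2(k-1)}\quad(k-2\text{ times each}),\qquad-\frac k{2(k-1)}\quad(\text{once}).$$

Moreover, $P(\mathbb EX)=k/(2(k-1))$. Lemma 3.1 gives

$$\nu-\nu^e\ge\gamma(X)=\frac{(k-2)\sqrt k}{2(k-1)},$$

which proves (ii).

The same bound holds in every larger dimension, since we may add simplex coordinates that do not occur in $P$. Craigen [13] proved that, for every odd $p>1$, a Hadamard matrix of order $2^tp$ exists with $t=4\lceil\frac16\log_2\frac{p-1}2\rceil+2$. By doubling, one exists whenever $t\ge\frac23\log_2p+6$.

For large $n$, put $k_0=(n+3)/2$ and $t=\lceil\frac25\log_2k_0\rceil+6$. Let $p$ be the largest odd integer not exceeding $k_0/2^t$. Then $p\le k_0^{3/5}$, so $k=2^tp$ is the order of a Hadamard matrix. It satisfies $k_0-O(k_0^{2/5})\le k\le k_0$. Thus $\Gamma_n\ge\sqrt{n/8}-O(n^{-1/10})$. Together with (i), this proves (iii). □

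**Example 6.2.** The quadratic constraint in [1] may be indefinite. In Example 6.1, this helps only in proportion to the number of its negative eigenvalues.

Let $g\le0$ on the simplex, where the Hessian $B$ of $g$ has at most $j$ negative eigenvalues. Let $\lambda\ge0$ satisfy $\lambda B+Q\succeq0$, and put $W=\frac\lambda2\Sigma^{1/2}B\Sigma^{1/2}$. Since $\mathbb Eg(X)\le0$,

$$\min_K(P+\lambda g)\le P(\mathbb EX)+\lambda g(\mathbb EX)\le P(\mathbb EX)-\operatorname{tr}W.$$

The matrix $W$ has at most $j$ negative eigenvalues, and $W\succeq-T$. Comparing ordered eigenvalues gives $\operatorname{tr}W\ge t_-(T)-j\lambda_{\max}(T)$. The duality gap is therefore at least

$$\frac{(k-2-j)\sqrt k}{2(k-1)}.$$

A redundant quadratic constraint can thus give strong duality here only if it has at least $k-2=(n-1)/2$ negative eigenvalues.

**Example 6.3.** The ellipsoid in Theorem 1.1(i) must be allowed to depend on the objective. Let $K=[-1,1]^n$, and fix any redundant ellipsoid $g$. Averaging over the vertices gives $g(0)\le-\frac12\operatorname{tr}B$.

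Choose $i$ with $B_{ii}\le\operatorname{tr}B/n$, and take $P=-x_i^2$. Then $\nu=-1$ and $\Delta=1$. Every feasible $\lambda$ satisfies $\lambda B_{ii}>2$, so $\min_K(P+\lambda g)\le\lambda g(0)\le-n$. The gap for this ellipsoid is at least $n-1$.

## §7 Conclusions

We have determined the worst-case accuracy of the canonical dual for quadratic programs over polytopes when the best redundant ellipsoid is added. The gap is $\sqrt{n/8}+o(1)$ times the range of the objective. No polytope is asymptotically worse than the simplex. The error term is $O(n^{-1/2})$ when $(n+3)/2$ is the order of a Hadamard matrix.

Three questions remain open here.

1. The constant $C$ comes from the regularity lemma, and our proof gives no useful value for it. An elementary proof might give an exact bound in every dimension.
2. In terms of the number $n_-$ of negative eigenvalues alone, Corollary 3.2 and Example 6.1 place the worst relative gap between $(\frac12-o(1))\sqrt{n_-}$ and $\sqrt{n_-}$. The sharp constant is not determined.
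3. We do not know whether an ellipsoid with gap $O(\sqrt n)\Delta$ can be computed from $Q$, $f$, $A$ and $b$ in polynomial time.

## References

[1] Z. Wang. A canonical dual approach for solving quadratic programs with linear and a quadratic constraint. Department of Mathematical Sciences, Tsinghua University (supervisor: W. Xing).

[2] W. Xing, S.-C. Fang, R.-L. Sheu and Z. Wang. A canonical dual approach for solving linearly constrained quadratic programs. *European Journal of Operational Research*, 218:21–27, 2012.

[3] S. A. Vavasis. Approximation algorithms for indefinite quadratic programming. *Mathematical Programming*, 57:279–311, 1992.

[4] K. M. Anstreicher and S. Burer. D.C. versus copositive bounds for standard QP. *Journal of Global Optimization*, 33:299–312, 2005.

[5] N. Kalton, S. V. Konyagin and L. Veselý. Delta-semidefinite and delta-convex quadratic forms in Banach spaces. *Positivity*, 12:221–240, 2008. arXiv:math/0605549.

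[6] J. H. Koolen and V. Moulton. Maximal energy graphs. *Advances in Applied Mathematics*, 26:47–52, 2001.

[7] J. H. Koolen and V. Moulton. Maximal energy bipartite graphs. *Graphs and Combinatorics*, 19:131–135, 2003.

[8] T. S. Motzkin and E. G. Straus. Maxima for graphs and a new proof of a theorem of Turán. *Canadian Journal of Mathematics*, 17:533–540, 1965.

[9] J. Komlós and M. Simonovits. Szemerédi's regularity lemma and its applications in graph theory. In *Combinatorics, Paul Erdős is Eighty*, vol. 2, 295–352, 1996.

[10] M. Simonovits. A method for solving extremal problems in graph theory, stability problems. In *Theory of Graphs (Tihany, 1966)*, 279–319, 1968.

[11] Z. Füredi. A proof of the stability of extremal graphs, Simonovits' stability from Szemerédi's regularity. *Journal of Combinatorial Theory, Series B*, 115:66–71, 2015.

[12] B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *Journal of Computer and System Sciences*, 74:97–114, 2008.

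[13] R. Craigen. Signed groups, sequences, and the asymptotic existence of Hadamard matrices. *Journal of Combinatorial Theory, Series A*, 71:241–254, 1995.
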